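# COT-PARITY: A SHORT PROOF THAT SERIAL DEPTH FORCES CHAIN-OF-THOUGHT STEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Transformer that follows a chain of pointers needs more chain-of-thought (CoT) steps as the chain grows. The main theorem of *CoT-Depth* (Anonymous, 2027) quantifies this for $L$-layer models with local prefill and $q$ exact-match probes per layer: a chain of length $k$ costs about $k/(qL)$ steps, and about $k/(2L)$ when vertex names are sparse. Its proof uses a separate indistinguishability argument for each bound. We obtain both from one elementary fact: a decision tree that leaves a bit unread cannot predict parity. The complete proof takes about a page and invokes no earlier lower bound. It widens the range of the constant 2 from $k=O(\sqrt n/q)$ to $k=O(\sqrt{n/q})$ under bounded error, and to $k<2n/(q+4)$ for the worst-case budget of a correct model. One further induction gives the floor $k/((1+q)^L-1)$ under full prompt-to-prompt attention.

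## 1 INTRODUCTION

Most CoT theory measures the number of generated tokens against the length of the input (Li et al., 2024; Merrill & Sabharwal, 2024). *CoT-Depth* (Anonymous, 2027; henceforth CD) measures it against the serial depth $d(x)$ of the instance. Its central result is the necessity theorem, CD Theorem 3.10. On pointer-chasing instances, a model with $H$ heads per layer and $\kappa$ probes per head needs $(d(x)-O(\log n))/(cL)$ steps. Part (i) gives $c=\kappa H$ at all depths, and part (ii) gives $c=2$ for short chains.

CD proves the two parts separately. Part (i) uses a suffix-swap involution, which must be shown to preserve the instance family, the measure and the transcript. Part (ii) tracks two search frontiers and analyses the hidden names conditionally on a transcript. It then constructs a second involution, which reroutes three edges according to the frontiers, and repeats the preservation checks.

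**The instance is a parity.** Draw the chain and its decoy in two rows. Between consecutive columns the edges either run straight or cross, which defines bits $z_1,\dots,z_k$ (Figure 1). The answer is their parity, and a probe sees at most one of them. A correct model therefore reads all $k$ bits on every input.

```
 s ----> o --\ /--> o ----> o --\ /--> t
              X                  X
         o --/ \--> o ----> o --/ \--> o
  z1 = 0    z2 = 1   z3 = 0    z4 = 1
```

Figure 1: **Pointer chasing as parity.** The path from $s$ ends at $t$ exactly when it changes rows an even number of times.

**Two reasons for an unread bit.** In fewer than $k/(\kappa H)$ layer evaluations, the model has too few probes to read every bit. In fewer than $k/2$, it cannot reach the middle bit without guessing a vertex name. These are parts (i) and (ii).

**Our contributions.**

- **One argument for both parts** (Theorem 3.4). The proof needs no graph surgery, no frontier processes and no analysis of the instance distribution given a transcript. Part (ii) no longer has an indistinguishability argument of its own.
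- **Stronger conclusions.** The constant 2 holds in a wider range (Corollary 3.5), and the contentful-prefill floor improves by a factor of at least $\kappa HL$ in its slope (Proposition 3.7).
- **The quantifier in part (ii).** CD's formal version of part (ii), its Theorem D.7, is distributional, and we prove it in full. The main text of CD can be read as asserting $c=2$ on every instance. That reading is false for $H\ge3$ (Remark 3.6).

## 2 Related Work

**Parity and connectivity.** Encoding parity by straight and crossed edges is a classical device in lower bounds for connectivity (Henzinger & Fredman, 1998; Dürr et al., 2004). The closest use for CoT is by Amiri et al. (2025), who reduce parity to DAG reachability. They treat general unique hard attention by random restrictions and obtain worst-case asymptotic bounds. Rajaraman et al. (2026) encode parity in a multi-hop task for one-layer attention, and Barceló et al. (2025) characterize one-layer CoT by decision-tree rank. What we add is the observation that the classical gadget parametrizes *all* of CD's hard distribution, so it yields the per-instance and distributional statements together. Flipping one bit is CD's suffix swap in these coordinates.

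**Rounds in pointer chasing.** CD presents part (ii) as round elimination in the manner of Nisan & Wigderson (1993). Mao et al. (2024) and Viola (2025) give newer proofs for the two-party problem; we need no communication bound. Choosing each hidden link only after a round's queries are fixed is a standard technique. Carolan et al. (2024) and Huseynzade (2025, §6.1) give such adversaries for forward pointer chasing, and Balkanski & Singer (2018) defer choices in the same way for parallel optimization. Lemma A.2 applies this technique from both ends, replacing CD's analysis of lucky hits.

## 3 Theoretical Framework: Pointer Chasing and CoT Complexity

**Setting.** Models are non-uniform, deterministic and halting. The error bounds extend to randomized models by fixing their coins. We write $T_M(x)$ for the number of tokens that $M$ generates on $x$, including the answer. If the answer token is not counted, subtract one; this is the $O(1)$ term in CD Theorem D.5.

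### 3.1 Formalization: Instances and Models

**Definition 3.1 (Instances).** *Let $k\ge1$ and $n\ge2k+1$. An instance $x\in\mathcal X_{n,k}$ consists of two vertex-disjoint paths*

$$s\to u_1\to\cdots\to u_k,\qquad w_1\to\cdots\to w_k,$$

*with distinct vertex names in $[n]$, a target $t\in\{u_k,w_k\}$, and an ordering of the edges. The prompt lists the edges, one per token, and then $s,t$. The answer is YES if and only if $t=u_k$. The vertices $u_i,w_i$ with $1\le i<k$ are* inner. *Let $\mu_k$ be the uniform distribution on $\mathcal X_{n,k}$.*

This is the distribution on which CD proves both parts (CD Appendices D.3 and D.4). The depth $d(x)$ counts the steps of a breadth-first derivation. It takes $k$ steps to traverse the chain and $O(1)$ to conclude, and a NO instance also needs a balanced conjunction over the $n$ vertices to certify that the search has ended. Thus

$$k\le d(x)\le k+O(\log n).\tag{1}$$

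**Definition 3.2 (The class $\mathcal M^{\rm loc}_{L,b}$).** *The model generates each token by running $L$ layers. A layer has $H$ heads, each making at most $\kappa$ exact-match probes; put $q=\kappa H$. A probe $\mathrm{out}(v)$ or $\mathrm{in}(v)$ returns the cached entry of the edge with tail $v$ or head $v$, respectively, or a* miss *if there is no such edge. Prefill is local: an edge's cached entries depend only on that edge and its position. Each position caches at most $b$ bits per layer.*

A *round* is one layer of one generated token. The lower bound uses only this consequence of the definition:

> A run has $LT_M(x)$ rounds of at most $q$ probes. The probes of each round, the decision to stop and the answer are functions of $s$, $t$ and the replies received so far.

This covers attention to generated tokens, since their states are functions of the same data. The value of $b$ plays no role.

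### 3.2 Sufficiency: Walking the Chain

For constructions we let the model hold $O(\log n)$ bits and pass them from one token to the next, as in CD Theorem E.6.

**Proposition 3.3 (Sufficiency).** *Some $M\in\mathcal M^{\rm loc}_{L,O(\log n)}$ is correct on every $\mathcal X_{n,k}$ and has $T_M(x)\le\lceil(k+1)/L\rceil$.*

*Proof.* Start at $s$ and follow one out-edge per round. Round $k+1$ returns a miss. Answer YES if the current vertex is $t$, and NO otherwise. ∎

CD's upper bound for general rule systems (its Theorem 3.6) is a separate statement about a different model class. We neither use nor reprove it.

### 3.3 Necessity: Every Bit Must Be Read

**Theorem 3.4 (Necessity).** *Let $M\in\mathcal M^{\rm loc}_{L,b}$ and $n\ge2k+1$.*

- ***(i)*** All depths. *If $M$ is correct on $\mathcal X_{n,k}$, then*
$$T_M(x)\ge\frac{k}{qL}\qquad\text{for every }x\in\mathcal X_{n,k}.$$
*A model that always uses fewer than $k/(qL)$ tokens has error at least $1/2$ under $\mu_k$.*

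- ***(ii)*** The constant 2. *Suppose $k<2n/(q+4)$, and put*
$$p=\Big(1-\frac{qk}{2(n-2k)}\Big)^{2k}>0.$$
*If $M$ is correct on $\mathcal X_{n,k}$, then for every $x\in\mathcal X_{n,k}$, at least a fraction $p$ of the instances $x'$ obtained by renaming the inner vertices of $x$ satisfy*
$$T_M(x')\ge\frac{k}{2L}.$$
*A model that always uses fewer than $k/(2L)$ tokens has error at least $p/2$ under $\mu_k$. When $n\ge6qk^2$, this error is at least $3/8$.*

*Proof sketch (full proof in Appendix A).* With the names and the edge order fixed, $M$ is a decision tree for the parity of $k$ bits. It errs on half of the inputs on which it leaves a bit unread. For (i), each round reads at most $q$ bits. For (ii), draw the names from the two ends inward, one column at each end per round. With probability at least $p$, no name is probed before it is drawn, and then fewer than $k/2$ rounds do not reach the middle bit.

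Substituting (1), and noting that $3/8>1/3$, gives CD's formulation.

**Corollary 3.5 (CD Theorem 3.10, with Theorems D.5 and D.7).** *On $\mathcal X_{n,k}$, the bound*

$$T\ \ge\ \frac{d(x)-O(\log n)}{cL}$$

*holds in each of the following cases.*

- *With $c=\kappa H$, for a correct model on every instance, and for any budget that achieves accuracy $2/3$ under $\mu_k$. No further relation among $n,k,H,L,b$ is needed.*
- *With $c=2$, for any budget that achieves accuracy $2/3$ under $\mu_k$, if $k\le\sqrt{n/(6\kappa H)}$.*
- *With $c=2$, for the worst-case budget of a correct model, if $k<2n/(\kappa H+4)$.*

Since $\kappa=O(1)$, the second case contains CD's range $k\le c_0\sqrt n/H$, where $c_0$ is a small constant. The third reaches $k=\Theta(n)$ for a fixed number of heads.

**Remark 3.6 (Part (ii) cannot hold on every instance).** Fix a YES instance $x_0$ and store it in the weights. Let the model test the $k$ edges of its $s$–$t$ path, $H$ per round. It answers YES if the source and target match and all these edges are present. Otherwise it runs the walk of Proposition 3.3. This model is always correct, uses $O(\log n)$ bits of state, and has $T_M(x_0)=\lceil k/(HL)\rceil$. Hence part (i) is exact for $\kappa=1$. For fixed $H\ge3$ and $L$, and $k=\Theta(\sqrt n)$, this count is below $(d(x_0)-O(\log n))/(2L)$. The constant 2 must therefore be understood distributionally, as in CD Theorem D.7, or in the worst case.

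CD also considers the class $\widetilde{\mathcal M}_{L,b}$ with *contentful prefill*. Here every prompt token runs the $L$ layers too. At layer $\ell$ it chooses at most $q$ probes from its previous state and receives the layer-$(\ell-1)$ states of the matching tokens. Keys remain functions of the raw token contents.

**Proposition 3.7 (Contentful prefill).** *If $M\in\widetilde{\mathcal M}_{L,b}$ is correct on $\mathcal X_{n,k}$, then every $x\in\mathcal X_{n,k}$ satisfies*

$$T_M(x)\ge\frac{k}{(1+q)^L-1}.$$

*Proof sketch (full proof in Appendix B).* A probe at layer $\ell$ now costs at most $(1+q)^{\ell-1}$ bits. All $k$ bits must still be read.

The denominator in CD Proposition 3.14(i) is $qL(1+q)^L$. For $q=1$, our slope $1/(2^L-1)$ equals that of CD's pointer-doubling construction (its Theorem E.6).

### 3.4 Matching Bounds and Separation

Let $T^*(x)$ be the least number of tokens used on $x$ by a correct local-prefill model, with $b$ large enough for Proposition 3.3. That proposition, Theorem 3.4(i) and (1) give CD's two-sided estimate

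$$\frac{d(x)-O(\log n)}{\kappa HL}\ \le\ T^*(x)\ \le\ \Big\lceil\frac{d(x)}L\Big\rceil+1.$$

A budget shared by all chain lengths $k\le(n-3)/2$ is therefore $\Omega(n/(\kappa HL))$, while chains of length $O(\log n)$ need only $O(\log n)$ tokens. For constant $L$ the ratio is $\Omega(n/(\kappa H\log n))$, which is CD Theorem 3.15.

## 4 Conclusion

Both constants in the necessity theorem come from an unread parity bit. The constant $\kappa H$ counts the probes in a layer, and the constant 2 counts the ends from which the chain can be entered. Like CD's proof, ours concerns exact-match attention. It makes no claim about soft attention or nearest-key addressing.

## USE OF AI ASSISTANTS

This paper, including its proofs, was written by an AI assistant. The proofs have not been machine-checked.

## A Proof of Theorem 3.4 (Necessity)

### A.1 Parity Coordinates

Take the vertices $(0,0)$ and $(i,e)$ for $1\le i\le k$ and $e\in\{0,1\}$, with source $(0,0)$ and target $(k,0)$. Given $z\in\{0,1\}^k$, give each vertex outside column $k$ the out-edge

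$$(i-1,e)\ \longrightarrow\ (i,\,e\oplus z_i).$$

A *layout* assigns distinct names in $[n]$ to the vertices and orders the $2k-1$ vertices outside column $k$. Listing the edges in the order of their tails turns a layout and a string $z$ into an instance. Its answer is YES exactly when $z_1\oplus\cdots\oplus z_k=0$.

Every instance arises in exactly $2^{k-1}$ ways, one for each choice of which of $u_i,w_i$ is $(i,0)$ for $1\le i<k$. Hence a uniform layout and an independent uniform $z$ generate $\mu_k$.

Fix a layout. The reply to an out-probe in column $i-1$, or to an in-probe in column $i$, depends only on $z_i$ (for $1\le i\le k$). This includes the position of the returned edge. We say that such a probe *reads* $z_i$. Every other probe misses, whatever $z$ is.

**Lemma A.1 (Unread bits).** *Fix a layout, and let $U$ be the set of $z$ on which $M$ leaves some bit unread. Then $M$ errs on at least half of $U$. In particular, $U$ is empty if $M$ is correct.*

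*Proof.* With the layout fixed, $M$ is a decision tree in $z$. The strings reaching a leaf form a subcube whose free coordinates are the unread bits. So $U$ is a disjoint union of subcubes of positive dimension. On each of them the output is constant and the parity is balanced. ∎

### A.2 The Middle Bit

**Lemma A.2 (Deferred names).** *Assume $k<2n/(q+4)$ and let $r=\lfloor(k-1)/2\rfloor$. Fix $z$, the order, and the names in columns $0$ and $k$. Choose the other names uniformly, subject to all names being distinct. With probability at least $p$, the first $r$ rounds do not read $z_{r+1}$.*

*Proof.* Give a vertex in column $i$ the *height* $\min(i,k-i)$. We draw the names in order of height, each uniformly from those still unused, while simulating $M$. For $j=1,\dots,r$:

1. Let $M$ choose its probes for round $j$ (none if it has stopped).
2. Draw the names of height $j$.
3. Answer truthfully the probes that name a vertex of height less than $j$. Answer all others with a miss.

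Step 3 needs only names already drawn, because adjacent vertices differ in height by at most one. After round $r$, draw the remaining names.

There are fewer than $2k$ draws. Each is uniform over at least $n-2k$ names, of which at most $qr\le qk/2$ have been probed. So with probability at least $p$, no name is probed before it is drawn.

In that event every miss imposed in step 3 is truthful, since the probe names no vertex. The simulation is then the true run, and it probes only vertices of height less than $r$. Such probes read only bits $z_i$ with $i\le r$ or $i\ge k-r+1\ge r+2$. ∎

### A.3 Main Proof

*Part (i).* A run with fewer than $k/(qL)$ tokens makes fewer than $k$ probes, so it leaves a bit unread. By Lemma A.1, a correct model has no such run, and a model with only such runs has error at least $1/2$.

*Part (ii).* A run with fewer than $k/(2L)$ tokens has at most $r$ rounds. On the event of Lemma A.2, the run therefore either uses at least $k/(2L)$ tokens or leaves a bit unread. For a correct model, Lemma A.1 excludes the second alternative. A model that always uses fewer than $k/(2L)$ tokens leaves a bit unread with probability at least $p$. By Lemma A.1, averaged over layouts, its error is at least $p/2$. Finally, if $n\ge6qk^2$, Bernoulli's inequality gives

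$$p\ \ge\ 1-\frac{qk^2}{n-2k}\ \ge\ \frac34.\qquad∎$$

**Remark A.3 (Additional edges).** CD Appendix D.2 also describes planting the chain in a larger graph. Part (i) holds unchanged with any additional edges whose tails lie outside the two paths. Fix them together with the layout. The answer is still the parity of $z$, and each reply still depends on at most one bit.

## B Proof of Proposition 3.7 (Contentful Prefill)

We use the recurrence behind CD Lemma E.1, counting bits layer by layer. Fix a layout, and let every reply include the position of the matching token, so that any causal mask can be applied afterwards. We claim that the reply to a probe at layer $\ell$ can be computed by adaptively reading at most $(1+q)^{\ell-1}$ bits of $z$.

For $\ell=1$, the reply depends only on a raw token and its position, so one bit suffices by §A.1. The tokens $s,t$ require none.

The reply at layer $\ell+1$ is the position and layer-$\ell$ state of the matching token, if there is one. It is determined by at most $1+q$ replies at layer $\ell$. The first, for the same key, gives the token's position and previous state, or a miss. The others answer the probes chosen from that state. This proves the claim by induction.

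Generating one token therefore reads at most

$$q\sum_{\ell=1}^L(1+q)^{\ell-1}=(1+q)^L-1$$

bits, since the states of earlier generated tokens are already known. This simulation is a decision tree that computes parity. As in Lemma A.1, it reads all $k$ bits on every input. Hence $T_M(x)\big((1+q)^L-1\big)\ge k$. ∎
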